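# The Critical Discount Factor for Training Squashing Networks with a Clipped Output Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramaswamy, Bhatnagar and Saxena proposed to run Deep Q-Learning without a target network, using squashing (bounded) activations and clipping the gradient of the output layer only. We ask which discount factors this scheme tolerates. For on-policy data and a hidden layer of $h\ge6$ units with activation $\sigma$, the critical value is exactly

$$\gamma_c=\frac1{1+\kappa},\qquad \kappa=\sqrt{\frac{1+h\sup\sigma^2}{1+h\inf\sigma^2}}.$$

Below $\gamma_c$, the Q-values are almost surely bounded in time average, at any depth. Above $\gamma_c$, we construct a finite Markov reward process on which a network with one hidden layer, with both layers trained, diverges linearly in the training time. This happens from arbitrarily small initial weights, with probability tending to one as the learning rate is scaled down. Without clipping, the time averages are bounded for every $\gamma<1$. For sigmoid and tanh units, $\gamma_c=1/(1+\sqrt{h+1})$, so the safe range vanishes as the network widens. The construction rests on a rigidity property: the zero set of a suitable network determines its hidden weights to first order.

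## 1 Introduction

Three developments shape what is known about the stability of temporal-difference (TD) learning. Baird [2] showed that it can diverge with off-policy data and fixed features. Tsitsiklis and Van Roy [3] showed that on-policy data restore convergence for fixed features, though not for every nonlinear approximator. Deep Q-Learning [4] then made the method work with neural networks, helped by target networks and clipped errors.

Ramaswamy, Bhatnagar and Saxena [1] proposed a simpler scheme. The network uses squashing activations, the per-sample gradient of the output layer is clipped in norm, and the other layers follow their ordinary gradients. There is no target network. Their stability theorem places no restriction on the discount factor.

In this paper we ask: *given the activation and the width, up to which discount factor does this scheme keep the Q-values under control?*

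### 1.1 Our Contributions and Relevance to Literature

**An exact threshold:** Let $\rho\ge1$ measure how far the data are from being on-policy (Assumption 3), with $\rho=1$ in the on-policy case. If $\gamma\rho(1+\kappa)<1$, the Q-values are bounded in time average (Theorem 1). If $\gamma\rho(1+\kappa)>1$, they can grow linearly, which is the fastest order that clipping permits (Theorem 2). *The threshold does not depend on the clipping constant.* With $256$ sigmoid or tanh units and on-policy data, it is about $0.059$.

**The hidden layer is trained:** When the output weights have size $s$, the hidden gradient can have size $s^2$, while the output update stays bounded. Along a divergent run the hidden layer is therefore much the faster layer, and a counterexample with fixed features does not settle the question. We show that the data alone can hold the hidden layer near its initial value forever. The tool is Lemma 4, on the zero set of a squashing network.

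**Clipping is the cause:** With on-policy data and no clipping, the same network has bounded time averages for every $\gamma<1$. Theorem 2 is also a counterexample to the Q-learning part of [1, Theorem 1]. We locate the gap in that proof at the end of Section 5.

**Earlier work:** Brandfonbrener and Bruna [5] bound the limit inferior of the value function for the unclipped on-policy TD flow with homogeneous approximators. They do so by differentiating the squared norm of the weights. Section 4 applies their idea to the output layer alone, with noise and clipping. The on-policy divergence examples of [3, 5] use specially designed approximators. The network example of [6] is off-policy and has a fixed first layer.

Clipping is known to bias stochastic gradients [7], and layer-wise clipping can destroy the positivity of the tangent kernel [8]. Patterson, Liao and White [9] ask what error clipping does to TD methods, and respond by designing different algorithms. Positive results are available for linear TD with growing clipping thresholds [10], and for networks with normalization and regularization [11]. We know of no published exact discount threshold for the scheme of [1].

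## 2 Definitions and notations

Norms of vectors and weight arrays are Euclidean. For $c>0$, let $[y]_c=\max(-c,\min(y,c))$. This is $1$-Lipschitz in $y$ and in $c$. We write $\mathcal F_n$ for the history before the $n$-th mini-batch is drawn.

**Assumption 1.** The step sizes are deterministic, with $a(n)>0$, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

The **training time** is $t_n=\sum_{m<n}a(m)$. In Section 5 we measure the size of a schedule by

$$\iota(a)=\sup_{n\ge0}\ a(n)(1+t_n)^2\log(n+2).$$

For $a(n)=a_0(n+1)^{-\beta}$ with $2/3<\beta\le1$, we have $\iota(a)\to0$ as $a_0\to0$.

We use two standard facts [12]. **Kronecker's lemma** states that if $0<B_n\uparrow\infty$ and $\sum e_n/B_n$ converges, then $\sum_{m\le n}e_m=o(B_n)$. The **maximal inequality** states that a nonnegative supermartingale started at $1$ reaches a level $L$ with probability at most $1/L$.

## 3 The neural network and the algorithm

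**Assumption 2.** The activation $\sigma$ is continuously differentiable and nonconstant. It has finite limits at $\pm\infty$, and $y\sigma'(y)\to0$ as $|y|\to\infty$.

Sigmoid, tanh, arctangent and Gaussian activations qualify. So does the truncated GELU of [1], once the corners at its thresholds are smoothed.

The action set is finite. The hidden weights are $\omega=(W,u)$, and the output weights $\theta$ have one block $\theta_\alpha\in\mathbb R^{h+1}$ for each action $\alpha$. These are $\theta^{Wu}$ and $\theta^{vb}$ in [1]. The network is

$$Q(x,\alpha)=\langle\theta_\alpha,\phi(x,\omega)\rangle,\qquad \phi(x,\omega)=(\sigma(Wx+u),1).$$

Because of the squashing and the bias coordinate,

$$1\le\phi_{\min}:=\sqrt{1+h\inf\sigma^2}\le\|\phi\|\le\phi_{\max}:=\sqrt{1+h\sup\sigma^2}.$$

Thus $\kappa=\phi_{\max}/\phi_{\min}$.

For $0<\gamma<1$, a sample $(x,\alpha,x')$ has TD error

$$\delta=r(x,\alpha)+\gamma\max_{\alpha'}Q(x',\alpha')-Q(x,\alpha).$$

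The target is not differentiated, so the negative loss gradient in block $\alpha$ is $2\delta\phi$. Clipping it to norm $\lambda>0$ gives the algorithm of [1]:

$$
\begin{aligned}
\theta_\alpha(n+1)&=\theta_\alpha(n)+a(n)\,[2\delta]_{\lambda/\|\phi\|}\,\phi,\\
\omega(n+1)&=\omega(n)+a(n)\,2\delta\,\nabla_\omega Q(x,\alpha).
\end{aligned}\tag{1}
$$

Here $\phi=\phi(x,\omega(n))$, and the other output blocks do not move. With mini-batches the increments are averaged. All our results hold for every batch size.

**Assumption 3.** The rewards satisfy $|r|\le r_{\max}$. Given $\mathcal F_n$, let $\mu_n$ be the law of $(x,\alpha)$ and $\nu_n$ the law of $x'$, for each sample in the batch. Then $\nu_n(B)\le\rho\,\mu_n(B\times\{\alpha\})$ for every measurable $B$ and every action $\alpha$.

With one action, $\rho=1$ means $\nu_n=\mu_n$. This is the **on-policy** case of sampling from a stationary Markov chain.

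Let $Q_n$ be the network at step $n$, and let $\|Q_n\|_k$ be its $L^k(\mu_n)$ norm. Put $X=Q_n(x,\alpha)$ and $X'=\max_{\alpha'}Q_n(x',\alpha')$. Bounding a maximum by a sum gives

$$\mathbb E\big[|X'|^k\mid\mathcal F_n\big]\le\rho\,\|Q_n\|_k^k,\qquad k=1,2.\tag{2}$$

## 4 Stability below the critical discount factor

We begin with a general growth estimate.

**Lemma 1.** *Let $\theta(n+1)=\theta(n)+a(n)H_n$ be an adapted process, and let Assumption 1 hold. Suppose that, for constants $A,C\ge0$ and adapted $q_n\ge0$,*

$$\|H_n\|\le C(1+\|\theta(n)\|),\qquad \mathbb E[\langle\theta(n),H_n\rangle\mid\mathcal F_n]\le A-q_n.$$

*Then, almost surely, $\|\theta(n)\|^2=O(t_n)$ and $\limsup_n t_n^{-1}\sum_{m<n}a(m)q_m\le A$.*

*Proof.* Expanding the square gives

$$\tfrac12\|\theta(n)\|^2+\sum_{m<n}a(m)q_m\le\tfrac12\|\theta(0)\|^2+At_n+\sum_{m<n}e_m,\tag{3}$$

where

$$e_m=a(m)\big(\langle\theta(m),H_m\rangle-\mathbb E[\langle\theta(m),H_m\rangle\mid\mathcal F_m]\big)+\tfrac12a(m)^2\|H_m\|^2.$$

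Let $B_m=1+t_m+\max_{j\le m}\|\theta(j)\|^2$. Then $e_m/B_m$ is a martingale difference of size $O(a(m))$ plus a term of size $O(a(m)^2)$. Hence $\sum e_m/B_m$ converges almost surely, and Kronecker's lemma gives $\sum_{m<n}e_m=o(B_n)$.

Taking a running maximum in (3) yields $B_n\le O(t_n)+o(B_n)$, so $B_n=O(t_n)$. Dividing (3) by $t_n$ finishes the proof. ∎

**Lemma 2.** *Let $U=\gamma|X'|+r_{\max}+\lambda/2$. Every sample satisfies*

$$[2\delta]_{\lambda/\|\phi\|}\,X\le\frac{\lambda}{\phi_{\max}}\big((1+\kappa)U-|X|\big).$$

*Proof.* If $|X|>U$, then $\delta$ and $X$ have opposite signs and $|2\delta|>\lambda$. The left side is then $-\lambda|X|/\|\phi\|\le-\lambda|X|/\phi_{\max}$. If $|X|\le U$, the left side is at most $\lambda\kappa|X|/\phi_{\max}$, and $\kappa|X|\le(1+\kappa)U-|X|$. ∎

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $\sigma$ be bounded.*

*(i) If $\gamma\rho(1+\kappa)<1$, then algorithm (1) almost surely satisfies $\|\theta(n)\|=O(\sqrt{t_n})$ and*

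$$\limsup_n\frac1{t_n}\sum_{m<n}a(m)\|Q_m\|_1\le\frac{(1+\kappa)(r_{\max}+\lambda/2)}{1-\gamma\rho(1+\kappa)}.$$

*(ii) If the clipping is removed and $\gamma\sqrt\rho<1$, then almost surely $\|\theta(n)\|=O(\sqrt{t_n})$ and*

$$\limsup_n\frac1{t_n}\sum_{m<n}a(m)\|Q_m\|_2^2\le\frac{r_{\max}^2}{(1-\gamma\sqrt\rho)^2}.$$

*Proof.* In (i), $\langle\theta(n),H_n\rangle$ is the batch average of the left side of Lemma 2. By (2), its conditional mean is at most

$$\frac\lambda{\phi_{\max}}\Big((1+\kappa)(r_{\max}+\lambda/2)-\big(1-\gamma\rho(1+\kappa)\big)\|Q_n\|_1\Big).$$

In (ii), put $b=1-\gamma\sqrt\rho$. Cauchy–Schwarz and (2) give

$$\mathbb E[2\delta X\mid\mathcal F_n]\le2r_{\max}\|Q_n\|_2-2b\|Q_n\|_2^2\le r_{\max}^2/b-b\|Q_n\|_2^2.$$

The features are bounded, so Lemma 1 applies in both cases. ∎

The hidden weights entered only through the bounds on $\|\phi\|$. Theorem 1 therefore holds at any depth and under any rule for updating the hidden layers, with $h$ the width of the last hidden layer.

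## 5 Divergence above the critical discount factor

Throughout this section Assumption 2 holds, there is one action, and the input dimension equals the width $h\ge6$.

Our example has three kinds of states. A *ladder* of states with geometrically increasing values pushes the output layer outward. It elaborates the classical two-state example of [13]. *Rails* fix the direction of the output layer, and *anchors* hold the hidden layer in place. Rails and anchors lie on the zero set of the network, where they offer almost no resistance to the outward motion.

### 5.1 Rigidity of the zero set

Define $v\in\mathbb R^h$ as follows. For even $h$, half of its entries are $1$ and half are $-1$. For odd $h$, one entry is $2$, $(h-3)/2$ entries are $1$, and $(h+1)/2$ entries are $-1$. In both cases $\sum v_k=0$.

A *block* is a set of indices on which $v$ takes the values $(1,-1)$ or $(2,-1,-1)$. Blocks have two properties.

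- Their indicator vectors span $v^\perp$, since any vector orthogonal to all of them is a multiple of $v$.
- For $j\ne k$, some block contains $j$ but not $k$. The complement of a block has at least four elements.

**Lemma 3.** *Let $I$ be a set of at least three indices with $\sum_{k\in I}v_k=0$. Suppose that*

$$\sum_{k\in I}v_k\sigma(z_k)=0\quad\Longrightarrow\quad\sum_{k\in I}v_k(A_kz_k+B_k)\sigma'(z_k)=0.$$

*Then $A_k=B_k=0$ for all $k\in I$.*

*Proof.* Put $g_k(y)=(A_ky+B_k)\sigma'(y)$. Suppose $\sigma(y)=\sigma(y')$. Apply the hypothesis to $(y,\dots,y)$, and to the same point with its $k$-th coordinate replaced by $y'$. This gives $g_k(y)=g_k(y')$.

Hence $g_k=G_k\circ\sigma$ for a function $G_k$ on the range of $\sigma$. By compactness, $G_k$ is continuous on each interval $\sigma([-n,n])$. On the range we have the Pexider-type equation

$$\sum_{k\in I}v_ky_k=0\quad\Longrightarrow\quad\sum_{k\in I}v_kG_k(y_k)=0.$$

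The constraint is invariant under a common translation of the $y_k$. The equation therefore survives mollification of the $G_k$, on a slightly smaller interval.

For the mollified functions, choose distinct $i,j,k\in I$ and set

$$y_i=y+s/v_i,\qquad y_j=y+t/v_j,\qquad y_k=y-(s+t)/v_k,$$

with all other coordinates equal to $y$. Applying $\partial_s\partial_t$ at $s=t=0$ gives $G_k''(y)=0$. Passing to the limit in the mollification, each $G_k$ is affine. So there are constants $c,d$ with

$$(A_ky+B_k)\sigma'(y)=c\,\sigma(y)+d\qquad\text{for all }y\in\mathbb R.$$

Suppose $(A_k,B_k)\ne0$, and let $y(t)$ solve $\dot y=A_ky+B_k$. Then $f(t)=\sigma(y(t))$ is a bounded solution of $\dot f=cf+d$ on the whole line, so it is constant. The nonstationary orbits are either $\mathbb R$ or two adjacent open half-lines. Thus $\sigma$ is constant, contrary to Assumption 2. ∎

Let $\mathcal Z=\{z\in\mathbb R^h:\sum_kv_k\sigma(z_k)=0\}$. The next lemma is in the spirit of Sussmann's identifiability theorem [14], but it is infinitesimal and uses only one level set of the network.

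**Lemma 4.** *If affine functions $\ell_1,\dots,\ell_h$ satisfy $\sum_kv_k\sigma'(z_k)\ell_k(z)=0$ on $\mathcal Z$, then they all vanish identically.*

*Proof.* Write $\ell_k(z)=\sum_jA_{kj}z_j+B_k$. Fix a block $S$ with complement $I$, and a vector $y\in(0,\infty)^S$. Let $z_I$ satisfy $\sum_Iv_k\sigma(z_k)=0$, with $\sigma'(z_k)\ne0$ for some $k\in I$.

As $L\to\infty$, we have $\sum_Sv_j\sigma(Ly_j)\to0$. So there are points $(z_I^L,Ly)\in\mathcal Z$ with $z_I^L\to z_I$. Evaluate the hypothesis at these points, divide by $L$, and let $L\to\infty$. Since $\sigma'(Ly_j)\to0$, we obtain

$$\sum_{k\in I}v_k\sigma'(z_k)\sum_{j\in S}A_{kj}y_j=0.$$

This identity is trivially true when $\sigma'(z_k)=0$ for all $k\in I$. Lemma 3 now gives $\sum_{j\in S}A_{kj}y_j=0$ for $k\in I$. As $y$ was arbitrary, $A_{kj}=0$ for $k\in I$ and $j\in S$.

Varying the block shows that $A$ is diagonal. Lemma 3, applied to the full index set, completes the proof. ∎

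### 5.2 The Markov reward process

Suppose $\gamma\rho(1+\kappa)>1$, which is equivalent to $\sum_{i\ge1}(\gamma\rho)^i>1/\kappa$. The values that $\sigma$ takes where $\sigma'\neq0$ are dense in its range. We can therefore fix $p\in(0,1/2)$, an integer $J\ge1$ and a number $\bar y$ with $\sigma'(\bar y)\ne0$ such that

$$\frac{1-2p}{\sqrt{1+h\sigma(\bar y)^2}}\sum_{i=1}^J(\gamma\rho)^i>\frac1{\phi_{\max}}.\tag{4}$$

Fix hidden weights $\omega_0=(W_0,u_0)$ with $W_0$ invertible, and label each input $x$ by $z=W_0x+u_0$. Let $\phi(z,\xi)$ be the feature vector at hidden weights $\omega_0+\xi$. Write $\phi(z)=\phi(z,0)$, and let $D_z(\xi)$ be the derivative of $\phi(z,\xi)$ in $\xi$.

The perturbation $\xi$ adds an affine function of $z$ to the preactivations, and this function vanishes only if $\xi=0$. By Lemma 4, we can fix $h(h+1)$ *reference points* in $\mathcal Z$ whose functionals $\xi\mapsto\langle(v,0),D_z(0)\xi\rangle$ form a basis of the dual space. At each of them some $\sigma'(z_k)$ is nonzero.

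Call $z$ *$\varepsilon$-flat* if $\|D_z(0)\|<\varepsilon$. Note that $\|D_z(0)\|$ is at most a constant times $(1+\|z\|)\max_k|\sigma'(z_k)|$.

A *corner* is a point of $\{\inf\sigma,\sup\sigma\}^h\times\{1\}$. Every corner lies within $\varepsilon$ of the features of an $\varepsilon$-flat point. To see this, use in each coordinate a point where the required extreme value is attained, or $\pm L$ with $L$ large if it is not attained.

For small $\varepsilon>0$ we choose the states as follows.

**Rails.** Consider the corners that equal $\sup\sigma$ exactly on a block, or nowhere. They span $(v,0)^\perp$. Choose a basis among them, and approximate it within $\varepsilon$ by the features of $h$ points that are $\varepsilon$-flat. These points are the rails, and we call one of them $o$. Let $e$ be a unit normal to their features, and put

$$F(z)=\langle e,\phi(z)\rangle.$$

Up to sign, $e\to(v,0)/\|v\|$ as $\varepsilon\to0$.

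**Summit.** Let $\sigma_*$ be whichever of $\inf\sigma$ and $\sup\sigma$ has the larger modulus. For $\varepsilon'>0$, the set

$$\{y:|\sigma(y)-\sigma_*|+(1+|y|)|\sigma'(y)|<\varepsilon'\}$$

is open and nonempty. It contains a point $y$ with $\sigma'(y)\ne0$. Otherwise each of its components would also be closed, and $\sigma$ would be constant.

Take $\varepsilon'$ small and, if necessary, move one coordinate of $(y,\dots,y)$ slightly. This gives an $\varepsilon$-flat point $z^J$, the summit, with features within $\varepsilon$ of $(\sigma_*,\dots,\sigma_*,1)$ and with $g:=F(z^J)\ne0$. Choose the sign of $e$ so that $g>0$. Since $\sum v_k=0$, we have $g\to0$ as $\varepsilon\to0$.

**Ladder and anchors.** Put $q=\gamma(1-p)$. For $0\le j<J$, choose $z^j$ near $(\bar y,\dots,\bar y)$ with $F(z^j)=gq^{J-j}$. Near each reference point choose an anchor, at which $F=0$.

These choices are possible by the intermediate value theorem, because $\sum v_k\sigma(z_k)$ vanishes with nonzero gradient at the points being approximated. The chosen points can be made to converge to those points as $\varepsilon\to0$. For small $\varepsilon$, all the states are distinct.

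**Transitions and rewards.** Let $m_j=((1-p)/\rho)^j$, and let $K$ and $M$ be large. Assign the following weights.

| Transition | Weight $w$ |
|---|---|
| $o\to z^0$ | $1$ |
| $z^j\to z^{j+1}$, for $j<J$ | $(1-p)m_j$ |
| $z^j\to o$, for $j<J$ | $p\,m_j$ |
| $z^J\to o$ | $m_J$ |
| $o\to z$ and $z\to o$, for each anchor or rail $z\ne o$ | $1$ |
| $z\to z$, for each anchor $z$ | $M$ |
| $z\to z$, for each rail $z$ | $KM$ |

Samples are drawn independently with probabilities $w/Z$, where $Z$ is the total weight. The weight entering a state is at most $\rho$ times the weight leaving it, as Assumption 3 requires. For $\rho=1$ the two are equal, and we are sampling from a stationary, irreducible and aperiodic chain.

Put $T=\lambda/(pq^J)$. The reward is $T+\lambda$ at the summit and zero elsewhere.

**The tube.** The conditional mean of a step of (1) is $a(n)/Z$ times

$$\dot\theta=\sum w(z,z')\,[2\delta]_{\lambda/\|\phi(z,\xi)\|}\,\phi(z,\xi),\qquad \dot\xi=\sum w(z,z')\,2\delta\,D_z(\xi)^{\top}\theta.$$

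Write $\theta=se+\zeta$ with $\zeta\perp e$, and split $\dot\theta=\dot se+\dot\zeta$ in the same way. Fix $s_0>0$. For small $\eta>0$, define

$$\Delta=\Delta(s)=\frac{1+\eta gs}{M},\qquad \mathcal T=\{s\ge s_0,\ \ s\|\xi\|\le\Delta,\ \ \|\zeta\|\le\eta\Delta\}.$$

We choose the parameters in this order: $\eta$ small, $K$ large, $\varepsilon$ small, and $M$ large. In particular $\varepsilon\le\eta\le1$, $K\varepsilon\le1$ and $g\le1$. Lemmas 5–7 hold for such a choice.

Until Section 5.5, the positive constants $c,C$ and those in $O(\cdot)$ do not depend on these four parameters. The symbol $o(1)$ denotes a quantity that tends to zero as $M\to\infty$, uniformly on $\mathcal T$, with the other parameters fixed.

The choice of the anchors and rails gives

$$\sum_{\text{anchors}}\langle e,D_z(0)\xi\rangle^2\ge c\|\xi\|^2,\qquad \max_{\text{rails}}|\langle\zeta,\phi(z)\rangle|\ge c\|\zeta\|.\tag{5}$$

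On $\mathcal T$ we have $\|\xi\|\le\Delta/s=o(1)$ and $\|\theta\|\le2s$. By continuity, $\|D_z(\xi)\|\le C$ at every state, and $\|D_z(\xi)\|\le2\varepsilon$ at the rails and the summit. Consequently,

$$\langle e,\phi(z,\xi)\rangle=F(z)+O(\|\xi\|),\qquad \delta=\delta^\circ+O(\Delta),\tag{6}$$

where $\delta^\circ=r(z)+s(\gamma F(z')-F(z))$. At a rail, the first error term is $O(\varepsilon\|\xi\|)$.

On the self-loops, $\delta^\circ=0$. For $j<J$,

$$\delta^\circ(z^j\to z^{j+1})=\frac{p}{1-p}\,sF(z^j),\qquad \delta^\circ(z^j\to o)=-sF(z^j).\tag{7}$$

The two errors in (7) have weighted mean zero, so they exert no mean force on the hidden layer. After clipping, the frequent small error outweighs the rare large one.

### 5.3 The output layer behavior

We first show that the output layer moves outward everywhere in the tube.

**Lemma 5.** *On $\mathcal T$, $\ cg\le\dot s\le C$.*

*Proof.* Consider the leading term

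$$N=\sum w(z,z')\,[2\delta^\circ]_{\lambda/\|\phi(z)\|}\,F(z).$$

Only transitions out of $z^0,\dots,z^J$ contribute, and $m_jF(z^j)=m_Jg(\gamma\rho)^{J-j}$. For $y\ge0$ and $0\le b\le1$ we have $[by]_c\ge b[y]_c$. By (7), each $z^j$ with $j<J$ therefore makes a nonnegative contribution.

If $gs\le T$, then $\delta^\circ\ge\lambda$ at the summit, so $N\ge\lambda m_Jg/\phi_{\max}$. If $gs\ge T$, then all the errors in (7) are clipped, and

$$N\ge\lambda m_Jg\left((1-2p)\sum_{j<J}\frac{(\gamma\rho)^{J-j}}{\|\phi(z^j)\|}-\frac1{\|\phi(z^J)\|}\right).$$

By (4), the bracket is bounded below by a positive constant for small $\varepsilon$. In both cases $cg\le N\le C$.

We now compare $\dot s$ with $N$. On a transition out of $z^0,\dots,z^J$, we have $\delta^\circ=r+d\,gs$, where $d\ne0$ depends only on $p,J,\gamma$ and the transition. Also $|\delta-\delta^\circ|\le C(1+gs)/M$.

When $gs$ exceeds a large constant, both errors are clipped and have the same sign. Otherwise they differ by $O(1/M)$. The clipping levels differ by $O(\|\xi\|)$. By (6), these transitions contribute $N+o(1)$ to $\dot s$.

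The other transitions start where $F=0$. Those that are not self-loops contribute $O(\|\xi\|)=o(1)$. By (6) and $K\varepsilon\le1$, the self-loops contribute in absolute value at most

$$CM\min(\Delta,1)\|\xi\|\le C\min(\Delta,1)\left(\frac1s+\eta g\right)\le C\left(\frac\Delta s+\eta g\right).$$

Hence $\dot s=N+O(\eta g)+o(1)$. The claim follows for small $\eta$ and large $M$. ∎

Next, the rails correct any sideways motion.

**Lemma 6.** *On $\mathcal T$, if $\|\zeta\|\ge\eta\Delta/2$, then $\langle\zeta,\dot\zeta\rangle\le-\|\zeta\|$.*

*Proof.* At a rail, write $Q(z)=y+y'$, where $y=\langle\zeta,\phi(z,\xi)\rangle$ and $|y'|\le C\varepsilon\Delta$. Its self-loop contributes $KM$ times

$$-\big[2(1-\gamma)(y+y')\big]_{\lambda/\|\phi(z,\xi)\|}\;y.$$

This is nonpositive unless $|y|<|y'|$. In that case it is at most

$$C\min(\varepsilon\Delta,1)\,\varepsilon\Delta\le C(\varepsilon/\eta)\min(\eta\Delta,1)\|\zeta\|.$$

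By (5), some rail has $|y|\ge c\|\zeta\|$. For small $\varepsilon/\eta$, this rail also has $|y|\ge2|y'|$, so its term is at most $-c\min(\eta\Delta,1)\|\zeta\|$. For small $\varepsilon/\eta$, the rail self-loops therefore contribute in total at most $-cK\eta M\min(\Delta,1)\|\zeta\|$.

The anchor self-loops contribute at most $CM\min(\Delta,1)\|\zeta\|$, and all other transitions at most $C\|\zeta\|$. Since $M\min(\Delta,1)\ge1$, the claim follows once $K\eta$ is large. ∎

### 5.4 The hidden layer behavior

Here we use rigidity, through the first inequality in (5).

**Lemma 7.** *On $\mathcal T$, if $s\|\xi\|\ge\Delta/2$, then $\langle\xi,\dot\xi\rangle\le-cMs^2\|\xi\|^2$.*

*Proof.* Put $Y=s\|\xi\|$, so that $\Delta\le2Y$ and $\|\zeta\|\le2\eta Y$. We have

$$\langle\xi,\dot\xi\rangle=2\sum w(z,z')\,\delta\,P_z,\qquad P_z=\langle\theta,D_z(\xi)\xi\rangle.$$

At every state $P_z=O(Y)$. At the rails and the summit, $P_z=O(\varepsilon Y)$.

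On the self-loop at an anchor, $\delta=-(1-\gamma)Q(z)$. Since $F(z)=0$ and $\sigma'$ is continuous, both $Q(z)$ and $P_z$ have the form

$$s\langle e,D_z(0)\xi\rangle+O(\eta Y)+o(1)Y.$$

By (5), for small $\eta$ and large $M$, these self-loops contribute at most $-cMY^2$. The rail self-loops contribute $O(KM\varepsilon Y^2)$.

On the remaining transitions, split $\delta=\delta^\circ+O(\Delta)$. The second part contributes $O(Y^2)$. By (7), the $\delta^\circ$ terms cancel exactly at each $z^j$ with $j<J$. They vanish on transitions among anchors and rails.

This leaves $z^J\to o$ and $o\to z^0$. Both start at flat states and have $|\delta^\circ|\le C(1+gs)\le CMY/\eta$. Altogether,

$$\langle\xi,\dot\xi\rangle\le\big(-c+CK\varepsilon+C\varepsilon/\eta+C/M\big)MY^2.$$

The claim follows for small $\varepsilon$ and large $M$. ∎

### 5.5 From the mean update to the iterates

It remains to control the noise. We use an exponential drift argument in the manner of Hajek [15].

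**Lemma 8.** *Let $U_n$ be adapted with $U_0<1/4$, and let $\tau$ be a stopping time. Let $0<c\le C$, and let $0<b_n\le\iota/\log(n+2)$ be deterministic. Suppose that for $n<\tau$,*

$$|U_{n+1}-U_n|\le Cb_n,\qquad \mathbb E[U_{n+1}-U_n\mid\mathcal F_n]\le-cb_n\ \text{ whenever }U_n\ge1/4.$$

*If $C\iota\le(\log2)/4$, then*

$$P(\tau<\infty,\ U_\tau\ge1)\le\sum_{m\ge1}(m+2)^{-c/(2C^2\iota)}.$$

*Proof.* On this event, let $m-1$ be the last time before $\tau$ at which $U<1/4$. Then $U_m\le1/2$, and from time $m$ the process rises by at least $1/2$ without falling below $1/4$.

For fixed $m$, let $\chi=c\log(m+2)/(C^2\iota)$. For $n\ge m$ we have $\chi C^2b_n\le c$, and hence $\chi Cb_n\le1$. Stop the process $\exp(\chi(U_n-U_m))$, $n\geq m$, as soon as $n\ge\tau$ or $U_n<1/4$. The inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$ shows that the stopped process is a supermartingale.

By the maximal inequality, the rise has probability at most $\exp(-\chi/2)$. Now sum over $m$. ∎

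**Theorem 2.** *Let Assumption 2 hold, and let $h\ge6$, $\lambda>0$, $\rho\ge1$ and $0<\gamma<1$ satisfy $\gamma\rho(1+\kappa)>1$. Fix $R_0>0$ and $\omega_0=(W_0,u_0)$, with $W_0$ an invertible $h\times h$ matrix. Then there exist*

- *a finite one-action problem satisfying Assumption 3, which for $\rho=1$ is a stationary, irreducible and aperiodic Markov reward process,*
- *a nonempty open set of initial weights $(\theta,\omega)$ within distance $R_0$ of $(0,\omega_0)$, and*
- *a constant $c_1>0$,*

*with the following property. For every initial point in this set and every schedule satisfying Assumption 1, the iterates of (1) satisfy*

$$\|\theta(n)\|\ge c_1t_n\ \text{ and }\ \|\omega(n)-\omega_0\|\le R_0\ \text{ for all }n,\qquad \liminf_n\frac{\|Q_n\|_1}{t_n}>0,$$

*with a probability that tends to $1$, uniformly, as $\iota(a)\to0$.*

*Proof.* Take the problem of Section 5.2, and define

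$$U^{1}=\frac{s^2\|\xi\|^2}{\Delta(s)^2},\qquad U^{2}=\frac{\|\zeta\|^2}{\eta^2\Delta(s)^2}.$$

We differentiate these along the mean update in $\mathcal T$. The function $\Delta$ is increasing, and $0<\dot s\le C$ by Lemma 5. Lemmas 7 and 6 then give, for large $M$,

$$
\begin{aligned}
\dot U^{1}&\le2U^{1}(-cMs^2+C/s)\le-s^2&&\text{when }U^{1}\ge1/4,\\
\dot U^{2}&\le-1/(\eta\Delta)&&\text{when }U^{2}\ge1/4.
\end{aligned}\tag{8}
$$

Let the initial set be $\{2s_0<s<3s_0,\ U^{1}<1/4,\ U^{2}<1/4\}$. For small $s_0$ and large $M$, it lies within $R_0$ of $(0,\omega_0)$, and $\|\xi\|\le R_0$ throughout $\mathcal T$. For large $M$ we also have $Q(z^J)\ge gs/2-1$ on $\mathcal T$, because $Q(z^J)=gs+O(\Delta)$.

Now fix all parameters. From here on, constants may depend on them, but not on the schedule. By Lemma 5 we can choose $c_1>0$ with $\dot s/Z\ge2c_1$ on $\mathcal T$. Put

$$U^{3}_n=\frac{s(0)+c_1t_n-s(n)}{s_0},$$

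and let $\tau$ be the first time at which one of $U^{1},U^{2},U^{3}$ is at least $1$. For $n<\tau$ the iterate lies in $\mathcal T$, and

$$s_0+c_1t_n\le s(n)\le3s_0+\lambda t_n.\tag{9}$$

Thus $s(n)$ and $\Delta(s(n))$ are both of order $1+t_n$. A step moves $\theta$ by at most $\lambda a(n)$ and $\xi$ by at most $Ca(n)(1+t_n)^2$. Both bounds are $O(\iota(a))$.

On a small fixed neighborhood of $\mathcal T$, the first and second derivatives of $U^{1}$ are bounded. Those of $U^{2}$, which depends on $\theta$ only, are $O(1/s)$ and $O(1/s^2)$ respectively. By (8) and Taylor's formula, for small $\iota(a)$, Lemma 8 applies to $U^{1},U^{2},U^{3}$ with

$$b_n=a(n)(1+t_n)^2,\qquad b_n=\frac{a(n)}{1+t_n},\qquad b_n=a(n),$$

respectively. In each case the Taylor remainder is $O(b_n^2)$ and is absorbed by the drift. Therefore

$$P(\tau<\infty)\le3\sum_{m\ge1}(m+2)^{-c/\iota(a)},$$

which tends to zero with $\iota(a)$.

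On $\{\tau=\infty\}$, the bounds on the weights follow from (9) and the definition of $\mathcal T$. The summit has positive sampling probability and $Q_n(z^J)\ge gc_1t_n/2-1$, which gives the last claim. ∎

Take $\rho=1$ and a sigmoid or tanh activation, and choose $\omega_0$ and $R_0$ so small that the initial weights have norm at most $\lambda$. All hypotheses of [1, Theorem 1] then hold, yet the output layer is unbounded with probability close to one. On the same problem, Theorem 1(ii) shows that removing the clipping makes the Q-values bounded in time average.

The gap in [1] lies in the proof of its Lemma 4. That proof applies the Hoeffding–Azuma inequality to the upper tail of an increasing submartingale, where the inequality does not hold. It also passes from finiteness at each time to finiteness of the supremum. Bounded updates alone give only $\|\theta(n)\|\le\|\theta(0)\|+\lambda t_n$, and Theorem 2 attains this order.

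## 6 Conclusions

We determined the critical discount factor of output-layer clipping for squashing networks. It is $1/(\rho(1+\kappa))$, where $\kappa$ is the ratio between the largest and smallest feature norms that the activation allows. Training the hidden layer does not raise this threshold. When $\inf|\sigma|=0$, both widening the layer and extending the range of the activation lower it.

Theorem 1 also suggests a remedy. With on-policy $k$-step returns it applies with $\gamma^k$ in place of $\gamma$. The time averages are therefore bounded once $k>\log(1+\kappa)/\log(1/\gamma)$, which grows only logarithmically with the width.

The results have limits. Theorem 1 bounds time averages of the Q-values and does not assert that the weights are bounded. Theorem 2 is a worst-case statement on an open set of initial weights, so it does not conflict with the experiments in [1]. We have not treated the critical value itself. We also leave open the divergence result for deeper networks and for step sizes $n^{-\beta}$ with $1/2<\beta\le2/3$.
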